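# Optimal bootstrap approximations for Dirichlet posteriors, with an application to Geo/G/1 overflow rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bootstrap scheme approximates a Dirichlet posterior by drawing from its base measure and giving the draws random weights that are independent of them. We determine how many draws are needed, as the sample size $n$ grows, to reproduce posterior laws with error $O(n^{-s})$. With $r=\lceil s\rceil$, the threshold is $(1+1/2+\cdots+1/r)n$ for independent draws. It is $rn/(r+1)$ when Rubin's posterior is approximated by drawing observations without replacement. Any larger multiple of $n$ suffices: under moment conditions, explicit weights give total variation error $O(n^{-r})$ for all smooth nondegenerate functionals. No smaller multiple suffices, even for the class of means, if the limiting base measure has infinite support.

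We apply this to stable Geo/G/1 queues with at least four possible service times, when the service law and the prior base measure have entire generating functions. The upper bound holds for the overflow rate uniformly in the buffer size. The lower bound holds for the overflow rate alone, for data-independent weights that work throughout a neighbourhood of the service law.

*MSC:* 62F15; 62G09; 60K25

*Keywords:* Bayesian bootstrap; Dirichlet process; Overflow rate; Laguerre polynomials; Total variation; Lower bounds

## 1. Introduction and preliminaries

The performance measures of a queue are non-linear functionals of its input laws. When these laws receive nonparametric priors, the posterior of a performance measure is usually obtained by simulating a finite substitute for a random probability measure. One then needs to know how accurate the result is, and which substitute gives that accuracy most cheaply.

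Conti (2004) met both questions in the Geo/G/1 model for cell traffic, whose large sample theory he had developed earlier (Conti, 1999). The model is as follows.

(i) The inter-arrival times are i.i.d. and equal $k\ge1$ with probability $\lambda(1-\lambda)^{k-1}$.

(ii) The service times are i.i.d. and independent of the arrivals. Their law $P$ on the positive integers has mean $\mu$ and probability generating function (p.g.f.) $B$.

Put $\rho=\lambda\mu$ and $G(z)=1-\lambda-z+\lambda B(z)$. If $\rho<1$, the equilibrium waiting time has p.g.f. $(1-\rho)(1-z)/G(z)$. The *overflow rate* $Q_M$ is the probability that it exceeds the buffer size $M$. The usual approximation of $Q_M$ is

$$\theta_M=\frac{1-\rho}{G'(\bar z)}\,\bar z^{-(M+1)},\tag{1}$$

where $\bar z>1$ solves $G(\bar z)=0$. Both quantities are set to 1 if $\rho\ge1$. We put $\theta_M=0$ if $\rho<1$ and there is no such root.

Under a Dirichlet prior for $P$, Conti (2004) proved that the proper Bayesian bootstrap of Muliere and Secchi (1996) and the stick-breaking scheme of Muliere and Tardella (1998) both recover the posterior of $\theta_M$ in the limit. He compared their costs and observed that the error in the law of $\theta_M$ remained unquantified.

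Each of these methods makes $J$ draws from the posterior base measure and attaches weights generated independently of the draws. Our goal is to find the best method of this kind for large samples. The least attainable value of $EJ/n$, in the sense of an infimum, is a step function of the required accuracy.

| Error $O(n^{-s})$ | $0<s\le1$ | $1<s\le2$ | $2<s\le3$ | $r-1<s\le r$ |
|---|---|---|---|---|
| Independent draws | $1$ | $3/2$ | $11/6$ | $1+\frac12+\cdots+\frac1r$ |
| Without replacement | $1/2$ | $2/3$ | $3/4$ | $r/(r+1)$ |

Section 2 states the assumptions, constructs schemes that approach these values (Proposition 1), and shows that no scheme does better (Proposition 2). Section 3 treats the overflow rate. Section 4 shows that for the same accuracy the proper Bayesian bootstrap needs at least $n^{1+s-o(1)}$ draws, and stick-breaking at least a multiple of $n\log n$. Section 5 returns to Conti's data. The proofs are in Appendix A.

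The Bayesian bootstrap is due to Rubin (1981). Its large sample properties and variants were studied by Lo (1987, 1991) and Weng (1989). Hjort (2026) considers resampling from the posterior base measure. The role of the first few moments of the weights is familiar from the weighted bootstrap (Hall and Mammen, 1994; Barbe and Bertail, 1995). For vectors of Dirichlet means, exact formulae are given by Regazzini et al. (2002).

Error bounds for particular finite approximations, mostly for the marginal law of a sample, appear in Ishwaran and James (2001), Campbell et al. (2019), Lee et al. (2019) and Nguyen et al. (2020). Mena et al. (2026) give finite representations that recover a random measure on average. We know of no earlier determination of the number of draws needed for a given order of posterior accuracy.

Three of our tools have precedents. Replacing a Lévy measure by a finite one with the same moments is used for stochastic differential equations by Kohatsu-Higa et al. (2014). Splitting off a smooth component and integrating by parts gives total variation expansions in Bally and Caramellino (2016). Orthogonal polynomials relate power sums to support size in Valiant and Valiant (2011) and Wu and Yang (2019).

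## 2. Resampling schemes and their optimal cost

Let $P_n$ be a Dirichlet process with driving measure $a\pi_n$, where $\pi_n$ is a probability measure and $a=a_n\to\infty$. The data are held fixed. We consider two ways of drawing.

*Case I.* The draws $Y_1,Y_2,\dots$ are i.i.d. with law $\pi_n$. For a posterior, $a$ is $n$ plus the prior mass.

*Case II.* Here $a=n$ and $\pi_n$ is the empirical measure of $x_1,\dots,x_n$, so that $P_n$ follows Rubin's posterior. The draws $Y_1,\dots,Y_n$ are the observations in uniformly random order.

A *scheme* specifies, for each $n$, a random probability vector $w=(w_1,\dots,w_J)$ independent of the draws. Its length $J$ may be random, with $J\le n$ in Case II. Its output is

$$P^w=\sum_{j\le J}w_j\delta_{Y_j},$$

and its *cost* is $EJ$. We write $Pf=\int f\,dP$ and compare

$$\Theta_n=\Phi_n(\xi_n,P_nf)\qquad\text{with}\qquad\Theta_n^w=\Phi_n(\xi_n,P^wf).$$

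The variable $\xi_n$ stands for other parameters, such as $\lambda$, and may be absent. The problem is called *regular* if the following conditions hold.

(A1) The measurable map $f$ takes values in a separable Hilbert space. Its law under $\pi_n$ converges weakly to its law under some $\pi_0$, and $\sup_n\pi_n\|f\|^q<\infty$ for every $q\ge1$. Hence $h_n=\pi_nf$ converges to $h_0=\pi_0f$.

(A2) The variable $\xi_n$ takes values in a separable Hilbert space and is independent of $P_n$, the weights and the draws. Moreover $E\xi_n\to\xi_0$, and $E\|\xi_n-E\xi_n\|^q=O(a^{-q/2})$ for every $q\ge1$.

(A3) The measurable maps $\Phi_n$ take values in $\mathbb R^d$. On a fixed ball about $(\xi_0,h_0)$ they have Fréchet derivatives of all orders, each bounded uniformly in $n$. The partial derivatives $D_h\Phi_n(\xi_0,h_0)$ converge in norm to some $\Lambda$. The *influence function* $\psi=\Lambda(f-h_0)$ has nonsingular covariance under $\pi_0$.

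No density or non-lattice condition is placed on $\pi_n$. We write $d_{TV}$ and $d_K$ for the total variation and Kolmogorov distances between the laws of two random variables.

Let $L_r(x)=\sum_{j=0}^r\binom rj(-x)^j/j!$ be the Laguerre polynomials, and define

$$\begin{aligned}
&\text{Case I:}&&\nu(dx)=x^{-1}e^{-x}dx,&&\ell_r=L_r,&&c_r=1+\tfrac12+\cdots+\tfrac1r;\\
&\text{Case II:}&&\nu(dx)=e^{-x}dx,&&\ell_r=\frac{L_0+\cdots+L_r}{r+1},&&c_r=\frac r{r+1}.
\end{aligned}$$

In both cases the $\ell_r$ are the orthogonal polynomials of $x\nu(dx)$ on $(0,\infty)$, normalized by $\ell_r(0)=1$ (Szegő, 1975, Section 5.1).

**Lemma 1.** *Let $r\ge1$ and $0<\eta<1$.*

(i) $\int(1-\ell_r^2)\,d\nu=\int(1-\ell_r)\,d\nu=c_r$.

(ii) *The polynomial $(1-\eta)\ell_r+\eta\ell_{r+1}$ has $r+1$ distinct positive zeros. They carry a positive measure $\nu_{r,\eta}$ of total mass $(1-\eta)c_r+\eta c_{r+1}$ such that*

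$$\int x^j\,d\nu_{r,\eta}=\int x^j\,d\nu,\qquad1\le j\le2r+1.\tag{2}$$

**Proof.** See Appendix A.

The *Laguerre scheme* with parameters $(r,\eta)$ consists of three steps.

*Step* 1 (Case I): Put $\omega=e^\eta$. Let $\nu^*$ be the image of $\nu_{r,\eta}$ under $x\mapsto x/\omega$, plus the measure $x^{-1}(e^{-x}-e^{-\omega x})dx$, which has mass $\eta$. Generate the points $V_1,\dots,V_J$ of a Poisson process with intensity $a\nu^*$.

*Step* 1 (Case II): Complete $\nu_{r,\eta}$ to a probability law by an atom at zero. Generate $n$ independent variables, each standard exponential with probability $\eta$ and drawn from this law otherwise. Let $V_1,\dots,V_J$ be the nonzero ones.

*Step* 2: If $1\le J\le(c_r+2\eta)a$, put $w_j=V_j/\sum_iV_i$. Otherwise reset $J=1$ and $w_1=1$.

*Step* 3: Make $J$ draws and return $P^w$.

**Proposition 1.** *In both cases the Laguerre scheme uses at most $(c_r+2\eta)a$ draws for large $n$. In every regular problem it satisfies*

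$$d_{TV}(\Theta_n^w,\Theta_n)=O(a^{-r}).$$

**Proof.** See Appendix A.

The bound passes to every measurable function of $\Theta_n$, smooth or not.

For the converse, consider a family of real-valued regular problems with the same sequence $a_n$, all to be served by the same weights. Let $\kappa_j$ denote the $j$th cumulant of $\psi$ under $\pi_0$. We call the family *rich* if it has two properties.

(B1) For each $K\ge2$, the vectors $(\kappa_2,\dots,\kappa_K)$ of its members form a set with nonempty interior.

(B2) Some member detects large weights. That is, for each $t>0$ there is $c>0$ such that, for large $n$ and every non-random $w$ with $\max_jw_j\ge t$,

$$\Pr\{|\Theta_n^w-\Phi_n(E\xi_n,h_n)|\ge c\}\ge c.$$

**Proposition 2.** *Let $s>0$. In either case, if a scheme satisfies $d_K(\Theta_n^w,\Theta_n)=O(a^{-s})$ in each problem of a rich family, then*

$$\liminf_{n\to\infty}EJ/a\ge c_{\lceil s\rceil}.$$

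**Proof.** See Appendix A.

Nothing is assumed about the joint law of the weights. The error bound need not be uniform over the family.

**Corollary 1.** *Suppose that $\pi_n\to\pi_0$ weakly on a separable metric space and that $\pi_0$ has infinite support. Consider the schemes with $d_K(P^wf,P_nf)=O(a^{-s})$ for every bounded continuous real $f$ of positive variance under $\pi_0$. The infimum of $\limsup EJ/a$ over these schemes is $c_{\lceil s\rceil}$. The same holds with $d_{TV}$ in place of $d_K$.*

**Proof.** See Appendix A.

In Corollary 1 the sequence $\pi_n$ is fixed. The lower bound therefore covers weights whose law is tailored to the observed sample.

## 3. Application to the posterior distribution of the overflow rate

We use the priors of Conti (2004), with an added tail condition.

(P1) The service law has a Dirichlet prior with driving measure $\beta(\cdot)$ of total mass $\beta>0$, and $\sum_k\beta(k)z^k$ is entire.

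(P2) Independently, $\lambda$ has a Beta prior.

The data are $n$ inter-arrival times and $n$ service times $S_1,\dots,S_n$, generated under a pair $(\lambda_0,P_0)$. The pair is called *admissible* if $\lambda_0>0$, the queue is stable, and $P_0$ has an entire p.g.f. and at least four support points. Bounded service times and Poisson-type tails satisfy the condition on the p.g.f.

The parameter $\lambda$ is always drawn from its Beta posterior. In Case I we take $a=n+\beta$ and $a\pi_n=\beta(\cdot)+\sum_i\delta_{S_i}$.

In Case II we use the representation $(1-V)P_n+VP'$ of the posterior. Here $V\sim\mathrm{Be}(\beta,n)$, the measure $P'$ is a prior draw, $P_n$ follows Rubin's posterior, and the three are independent. Only $P_n$ is replaced by $P^w$. The prior draw is taken as given and is not counted in the cost.

Write $Q_M^w$ and $\theta_M^w$ for the resulting approximations. All distances are conditional on the data.

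**Proposition 3.** *Assume* (P1) *and* (P2)*, and let $(\lambda_0,P_0)$ be admissible. The following statements hold in both cases.*

(i) *For almost every data sequence, the Laguerre scheme satisfies*

$$\sup_{M\ge0}\big\{d_{TV}(Q_M^w,Q_M)+d_{TV}(\theta_M^w,\theta_M)\big\}=O(n^{-r}).$$

(ii) *Fix $M\ge0$ and $s>0$, and take a scheme whose weights do not depend on the data. Suppose that $d_K(\theta_M^w,\theta_M)=O(n^{-s})$ almost surely under every admissible $(\lambda_0,P)$ with $P$ in some total variation neighbourhood of $P_0$. Then $\liminf EJ/n\ge c_{\lceil s\rceil}$. The same is true with $Q_M$ in place of $\theta_M$.*

**Proof.** See Appendix A.

By (i), any region for the overflow rate with bootstrap probability $1-\alpha$ has posterior probability $1-\alpha+O(n^{-r})$, whatever the buffer size. By (ii), restricting attention to this one functional at one buffer size saves nothing to first order.

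## 4. Discussion and comparison with other approximations

The two schemes mentioned in Section 1 belong to Case I. The proper Bayesian bootstrap makes $m=m_n$ draws and gives them Dirichlet $(a/m,\dots,a/m)$ weights. The Muliere–Tardella scheme breaks the stick until the remainder is at most $\varepsilon=\varepsilon_n$, and assigns the remainder to one more draw. Its cost is $2+a\log(1/\varepsilon)$.

**Proposition 4.** *Suppose that one of these schemes satisfies the hypothesis of Proposition 2 or of Proposition* 3(ii).

(i) *For the proper Bayesian bootstrap, $\liminf\log m/\log a\ge1+s$.*

(ii) *For the Muliere–Tardella scheme, $\liminf EJ/(a\log a)\ge(1+s)/2$.*

**Proof.** See Appendix A.

Thus neither scheme reaches any polynomial accuracy at linear cost. The Laguerre schemes reach every polynomial accuracy at linear cost.

As $\eta\to0$, the Laguerre scheme with $r=1$ tends to equal weighting of about $a$ draws in Case I, and to half-sampling in Case II. These classical methods thus have the least cost compatible with polynomial accuracy. The extra node in Lemma 1 supplies a few large weights that correct one more moment. The continuous component makes a total variation bound possible for lattice data.

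The results are asymptotic in $n$. The constant in Proposition 1 depends on $r$, $\eta$ and the problem, and we claim no uniformity as $\eta\to0$. Monte Carlo error from using finitely many replicates is additional.

The lower bounds concern schemes as defined in Section 2. They do not cover methods that choose the weights after seeing the draws, or that recentre and rescale the output. Nor do they cover direct truncation of the driving measure, the third method discussed by Conti (2004).

## 5. Consequences for the teletraffic data

In the application of Conti (2004), $n=5328$ and the estimated load is about $0.50$. The prior measure is proportional to a Poisson law, so (P1) holds. Its mass is $115(1-e^{-2.1})$, which gives $a\approx5429$.

The proper Bayesian bootstrap was run there with $m=25$. For every square-integrable real $f$, this scheme satisfies

$$\operatorname{Var}(P^wf)=\operatorname{Var}_{\pi_n}(f)\,E\sum_jw_j^2=\Big(1+\frac am\Big)\operatorname{Var}(P_nf).$$

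The stated choice of $m$ therefore multiplies the posterior variance of the mean service time by about 218.

For $r=1,2,3$, the thresholds $c_ra$ are about 5429, 8143 and 9953 independent draws. Without replacement they are 2664, 3552 and 3996 observations. These figures only evaluate the asymptotic formulae; we have not computed the error constants for these data.

## Appendix A

Throughout, $c$ and $C$ are positive constants independent of $n$, and $n$ is large. A quantity is *negligible* if it is $O(a^{-q})$ for every $q$.

**Proof of Lemma 1.** In Case I,

$$\int(1-\ell_r)\,d\nu=\sum_{j=1}^r\binom rj\frac{(-1)^{j-1}}j=\int_0^1\frac{1-(1-t)^r}t\,dt=c_r.$$

In Case II the integral is $1-1/(r+1)$, because $\int L_je^{-x}dx=0$ for $j\ge1$. The polynomial $(1-\ell_r)/x$ has degree $r-1$, so orthogonality gives $\int(1-\ell_r)\ell_r\,d\nu=0$. This proves (i).

Let $q=(1-\eta)\ell_r+\eta\ell_{r+1}$. By interlacing, $q$ has sign $(-1)^i$ at the $i$th zero of $\ell_r$. Also $q(0)=1$, and $q$ has sign $(-1)^{r+1}$ near $+\infty$. Hence it has $r+1$ distinct positive zeros $y_0,\dots,y_r$.

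Take the interpolatory quadrature rule for $x\nu(dx)$ at these nodes, with weights $\gamma_i$. Since $q$ is orthogonal to all polynomials of degree less than $r$, division by $q$ shows that the rule is exact up to degree $2r$. Applying it to the squares of the Lagrange polynomials gives $\gamma_i>0$.

The measure $\nu_{r,\eta}=\sum_i(\gamma_i/y_i)\delta_{y_i}$ therefore satisfies (2). Its mass is $\int(1-q)\,d\nu_{r,\eta}=\int(1-q)\,d\nu$, which is evaluated by (i). □

**Proof of Proposition 1.** The count in Step 1 is Poisson or binomial, with mean between $c_ra$ and $(c_r+3\eta/2)a$. The reset in Step 2 thus has negligible probability, and we ignore it. Put

$$k=2r+2,\qquad g=(1,f),\qquad z_0=(1,h_0),\qquad\Psi(t,h)=\Phi_n(\xi,h/t).$$

We condition on $\xi_n=\xi$. By (A2), it is enough to obtain a bound that is uniform over $\|\xi-\xi_0\|\le\delta$, for some fixed $\delta>0$.

*(a) Representation.* In Case I let $Z=a^{-1}\sum xg(y)$, the sum being over the points $(x,y)$ of a Poisson process with intensity $a\nu\otimes\pi_n$. Define $Z^*$ likewise with $\nu^*$. In Case II let $Z=n^{-1}\sum_jE_jg(x_j)$ with i.i.d. standard exponential $E_j$. Define $Z^*$ by using the $n$ variables of Step 1 instead.

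By the gamma representation of the Dirichlet process (Ferguson, 1973), $\Psi(Z)$ has the conditional law of $\Theta_n$. By construction, $\Psi(Z^*)$ has that of $\Theta_n^w$. In Case I, (2) gives

$$\int x^jd\nu^*=\omega^{-j}(j-1)!+(1-\omega^{-j})(j-1)!=\int x^jd\nu,\qquad1\le j<k.\tag{3}$$

Both $Z$ and $Z^*$ have mean $(1,h_n)$. Each is a sum of $\lceil a\rceil$ independent terms whose $k$th absolute moments add up to $O(a^{1-k})$. In Case I, to see this, split the Poisson process into $\lceil a\rceil$ i.i.d. processes. For each of them, $\sum x\|g(y)\|$ has bounded cumulants up to order $k$. The Marcinkiewicz–Zygmund inequality in Hilbert space now yields

$$\Pr(\|Z-z_0\|>\delta)+\Pr(\|Z^*-z_0\|>\delta)=O(a^{-k/2}).\tag{4}$$

Next we separate a part common to $Z$ and $Z^*$. In Case I both $\nu$ and $\nu^*$ dominate $(\omega-1)e^{-\omega x}dx$. Call the points coming from this component *marked*. In Case II mark the indices at which Step 1 chooses the exponential law, and put $\omega=1$.

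Given the marked locations in Case I, or the marked indices in Case II, we may write

$$Z=Z_0+\sum_jX_j,\qquad Z^*=Z_0+\sum_jX_j^*,$$

with independent summands. Here $aZ_0$ is the sum of the marked values of $g$, multiplied by i.i.d. exponential coefficients of rate $\omega$. The other terms are the unmarked ones, split as above in Case I. They satisfy

$$\sum_j\big(E\|X_j\|^k+E\|X_j^*\|^k\big)\le Ca^{1-k},\qquad ET(X_j,\dots,X_j)=ET(X_j^*,\dots,X_j^*)\tag{5}$$

for every bounded multilinear form $T$ of order less than $k$. The equality follows from (2) in Case II. In Case I it follows from (3) and the moment formula for Poisson sums.

*(b) Smoothing.* By (A3), the support of the law of $f$ under $\pi_0$ contains points $h^1,\dots,h^d$ for which the vectors $\Lambda(h^i-h_0)$ are linearly independent. Choose disjoint open balls $\mathcal O_i$ about them. If these balls and $\delta$ are small enough, the matrix with columns $D\Psi(z)g_i$ has a uniformly bounded inverse whenever

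$$g_i\in\{1\}\times\mathcal O_i,\qquad\|z-z_0\|\le3\delta,\qquad\|\xi-\xi_0\|\le\delta.$$

Let $N_i$ be the number of marked terms with $f\in\mathcal O_i$. Since $\liminf\pi_n(f\in\mathcal O_i)>0$, we have $\min_iN_i\ge ca$ outside an event of negligible probability. Fix a marked configuration with this property.

Let $0\le\chi\le1$ be a smooth function of $\|z-z_0\|^2$, equal to 1 for $\|z-z_0\|\le\delta$ and to 0 for $\|z-z_0\|\ge2\delta$. Take a smooth compactly supported $\varphi:\mathbb R^d\to[0,1]$, and put

$$F=\chi\cdot(\varphi\circ\Psi),\qquad\tilde F(z)=EF(z+Z_0).$$

We claim that

$$\sup_z\|D^k\tilde F(z)\|\le Ca^{k/2},\tag{6}$$

with $C$ independent of $\varphi$, $\xi$ and the configuration.

Let $at_i$ be the sum of the exponential coefficients in the $i$th group. The $t_i$ are independent gamma variables with shape $N_i$ and rate $a\omega$. They are independent of the proportions within the groups. Conditionally on everything except $t=(t_1,\dots,t_d)$, we have $z+Z_0=z'+\Gamma t$. Here $\Gamma t=\sum_it_ig_i$, and $g_i\in\{1\}\times\mathcal O_i$ by convexity.

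A gamma density with unit rate and shape $N\ge2$ is unimodal with maximum $O(N^{-1/2})$. Its derivative therefore has $L^1$ norm $O(N^{-1/2})$. Writing the density as a convolution of $j$ gamma densities shows that, for large $N$, its $j$th derivative has $L^1$ norm $O(N^{-j/2})$. Hence the density $p$ of $t$ satisfies

$$\|\partial^\alpha p\|_1\le Ca^{|\alpha|/2},\qquad|\alpha|\le k.\tag{7}$$

Consider an integral

$$\int\big[(\varphi\circ\Psi)\,\phi\big](z'+\Gamma t)\,\partial^\alpha p(t)\,dt,\tag{8}$$

where $\phi$ has bounded derivatives and vanishes off the support of $\chi$. For a unit vector $e$, define $b(z)=(D\Psi(z)\Gamma)^{-1}D\Psi(z)e$ near that support. The derivatives of $b$ are uniformly bounded. At $z=z'+\Gamma t$,

$$D(\varphi\circ\Psi)(z)e=\sum_ib_i(z)\,\frac{\partial}{\partial t_i}\varphi(\Psi(z'+\Gamma t)).$$

Differentiate (8) with respect to $z'$ in the direction $e$, and integrate by parts in $t$. There are no boundary terms, since $N_i>k+1$. The result is a finite sum of integrals of the form (8), in which $|\alpha|$ has increased by at most one and $\varphi$ is not differentiated.

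Start from $\phi=\chi$ and $\alpha=0$, and repeat this $k$ times. Then (7) gives (6) after averaging over the conditioning variables.

*(c) Replacement.* Following Lindeberg's method, replace the $X_j$ by the $X_j^*$ one at a time. Taylor's formula, (5) and (6) give

$$\Big|E\tilde F\Big(\sum_jX_j\Big)-E\tilde F\Big(\sum_jX_j^*\Big)\Big|\le Ca^{k/2}a^{1-k}=Ca^{-r}.$$

Average over the marked configuration and remove $\chi$ by (4). We obtain $|E\varphi(\Psi(Z))-E\varphi(\Psi(Z^*))|\le Ca^{-r}$. The supremum over $\varphi$ is the total variation distance. □

The lower bound needs some notation. In both cases $P_n$ has the law of $P^v$. In Case I, $v$ is the infinite stick-breaking sequence (Sethuraman, 1994). In Case II it is uniform on the simplex. The Beta moment formulae give

$$a^{j-1}E\sum_iv_i^j\longrightarrow\int x^j\,d\nu,\qquad j\ge1.\tag{9}$$

For a weight vector $u$, put $\bar u=u$ in Case I. In Case II, pad $u$ with zeros to length $n$ and put $\bar u_i=u_i-1/n$. Define

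$$p_j(u)=\sum_i\bar u_i^j,\qquad U^u=P^uf-h_n=\sum_i\bar u_i\{f(Y_i)-h_n\}.$$

By Jensen's inequality and (9), for every positive integer $q$,

$$Ep_2(v)^q\le E\sum_iv_i^{q+1}=O(a^{-q}).\tag{10}$$

Let $\mathcal S_l$ be the set of integer partitions of $l$ with all parts at least 2. For $\sigma\in\mathcal S_l$, put $p_\sigma=\prod_ip_{\sigma_i}$ and $\kappa_\sigma=\prod_i\kappa_{\sigma_i}$. Let $N_\sigma$ be the number of set partitions of $\{1,\dots,l\}$ with block sizes $\sigma$. Finally put $\Lambda_n=D_h\Phi_n(E\xi_n,h_n)$, so that $\Lambda_n\to\Lambda$.

**Lemma 2.** *In a real-valued regular problem, every bounded $l$-linear form $T$ satisfies*

$$E[T(U^u,\dots,U^u)\mid u]=\sum_{\sigma\in\mathcal S_l}b_\sigma p_\sigma(u),$$

*where the $b_\sigma$ do not depend on $u$ and $|b_\sigma|\le C\|T\|$. For the form giving $(\Lambda_nU^u)^l$, we have $b_\sigma\to N_\sigma\kappa_\sigma$. For even $q$,*

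$$E[\|U^u\|^q\mid u]\le C_q\,p_2(u)^{q/2}.\tag{11}$$

**Proof.** Expand $T$ and group the terms according to which indices coincide. Each set partition $\mathcal B$ of $\{1,\dots,l\}$ contributes

$$e_{\mathcal B}\sum_{(i_I)\text{ distinct}}\ \prod_{I\in\mathcal B}\bar u_{i_I}^{|I|}.$$

Here $e_{\mathcal B}$ is the expectation of $T$ evaluated at centred values of $f$, with one draw for each block. By (A1), $|e_{\mathcal B}|\le C\|T\|$. By inclusion–exclusion, the sum is an integer combination of products of power sums, obtained by merging blocks.

In Case I, $e_{\mathcal B}=0$ if $\mathcal B$ has a singleton. In Case II, $p_1=0$. In either case only partitions in $\mathcal S_l$ remain.

In Case I, the $j$th conditional cumulant of $\Lambda_nU^u$ is $p_j(u)$ times the $j$th cumulant of $\Lambda_n(f-h_n)$ under $\pi_n$. The latter tends to $\kappa_j$. The moment–cumulant formula is a polynomial identity in the weights, so it identifies the $b_\sigma$ and gives the stated limit.

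In Case II, the first $l$ draws can be coupled with independent draws so that they differ with probability $O(1/n)$. By the Cauchy–Schwarz inequality, each $e_{\mathcal B}$ differs from its value in Case I by $O(\|T\|n^{-1/2})$. The limits are therefore the same.

Finally, $\|U^u\|^q$ comes from a $q$-linear form, and $|p_\sigma|\le p_2^{q/2}$ for $\sigma\in\mathcal S_q$. This gives (11). □

**Proof of Proposition 2.** We show that accuracy forces the power sums of $w$ to imitate those of $v$, and that this requires many weights.

Put $r=\lceil s\rceil$. Choose $0<\delta<1/4$ with $(2r+1)\delta<s-r+1$, and an integer $K\ge\max(2r,s/\delta)$. Put $\gamma=\delta/(K+1)$ and

$$\Delta^u=\Theta_n^u-\Phi_n(E\xi_n,h_n),\qquad\Xi^u=(\xi_n-E\xi_n,U^u).$$

*(a) Removing atypical weights.* Let $\mathcal G=\{p_2(w)\le a^{-1+\gamma}\}$. We prove that

$$\Pr(\mathcal G^c)=O(a^{-s}).\tag{12}$$

The argument works for any $\gamma\in(0,1/2)$.

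Work in the problem given by (B2). Fix a value of $w$ with $\tau^2=p_2(w)>a^{-1+\gamma}$. By Lemma 2, $X=\Lambda_nU^w$ satisfies $EX^2\ge c\tau^2$ and $EX^4\le C\tau^4$. The Paley–Zygmund inequality gives

$$\Pr(|X|\ge c\tau)\ge c.\tag{13}$$

When $\|\Xi^w\|$ is below a fixed constant,

$$|\Delta^w-X|\le C\big(\|\xi_n-E\xi_n\|+\|\Xi^w\|^2\big).$$

Also $E\|\Xi^w\|^2\le C\tau^2$. By Markov's inequality, $|\Delta^w-X|>c\tau/2$ has probability at most $C(a^{-\gamma/2}+\tau)$. Hence $\Pr(|\Delta^w|\ge c\tau/2)\ge c/2$ whenever $\tau$ is at most a small constant $\tau_0$.

If $\tau>\tau_0$, then $\max_jw_j\ge\sum_jw_j^2>\tau_0^2$, and (B2) applies. In both situations, with a new $c$,

$$\Pr\big(|\Delta^w|>ca^{(-1+\gamma)/2}\mid w\big)\ge c\qquad\text{on }\mathcal G^c.$$

For $v$, the corresponding unconditional probability is negligible by (A2), (A3), (10) and (11). The assumed bound on $d_K$ now gives (12).

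Let $\tilde w$ have the law of $w$ given $\mathcal G$. The event $\mathcal G$ involves only the weights. By (12), $\tilde w$ therefore has Kolmogorov error $O(a^{-s})$ in every problem of the family.

*(b) Comparing moments.* Fix a problem and put $y=a^{-1/2+\gamma}$. For $u=\tilde w$ or $u=v$, we have $E\|\Xi^u\|^q=O(a^{(-1+\gamma)q/2})$ for all even $q$. Thus $\Pr(\|\Xi^u\|>cy)$ is negligible for every $c>0$.

Let $[x]$ denote $x$ clipped to $[-y,y]$. The function $[x]^k$ has total variation $2y^k$, so

$$\big|E[\Delta^{\tilde w}]^k-E[\Delta^v]^k\big|\le Cy^ka^{-s},\qquad2\le k\le K.\tag{14}$$

Expand $\{\Phi_n-\Phi_n(E\xi_n,h_n)\}^k$ to degree $K$ about $(E\xi_n,h_n)$. The expectation of this Taylor polynomial at $\Xi^u$ differs from $E[\Delta^u]^k$ by $O(y^{K+1})$. Indeed, for small $c$, no clipping occurs on $\{\|\Xi^u\|\le cy\}$. The complement contributes negligibly by the Cauchy–Schwarz inequality.

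A term of the polynomial has degree $i$ in $\xi_n-E\xi_n$ and degree $l$ in $U^u$, where $k\le i+l\le K$. Integrating out $\xi_n$ leaves an $l$-linear form of norm $O(a^{-i/2})$. Terms with $l\le1$ have the same expectation for $\tilde w$ and $v$. The term with $(i,l)=(0,k)$ is $(\Lambda_nU^u)^k$.

For $2\le l\le K$, define

$$D_\sigma=a^{l/2}\{Ep_\sigma(\tilde w)-Ep_\sigma(v)\}\quad(\sigma\in\mathcal S_l),\qquad d_l=\max_{\sigma\in\mathcal S_l}|D_\sigma|.$$

These numbers do not depend on the problem. Multiplying (14) by $a^{k/2}$ and using Lemma 2, we get

$$\Big|\sum_{\sigma\in\mathcal S_k}N_\sigma\kappa_\sigma D_\sigma\Big|\le o(1)\,d_k+CR_k,\tag{15}$$

where

$$R_k=a^{-s+\delta}+a^{(k-K-1)/2+\delta}+\sum_{2\le l<k}d_l+\sum_{k<l\le K}a^{-(l-k)/2}d_l.$$

Distinct monomials are linearly independent on every open set. By (B1), there are therefore finitely many problems whose vectors $(N_\sigma\kappa_\sigma)_{\sigma\in\mathcal S_k}$ span $\mathbb R^{\mathcal S_k}$, for each $2\le k\le K$. Applying (15) to these problems gives $d_k\le CR_k$.

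Put $D=\max_ka^{-k\delta}d_k$, and multiply the last inequality by $a^{-k\delta}$. Since $\delta<1/4$,

$$D\le C\big\{a^{-s+\delta}+a^{-K\delta}+(a^{-\delta}+a^{-1/2+\delta})D\big\}.$$

As $K\delta\ge s$, it follows that $D=O(a^{-s+\delta})$. In particular,

$$a^{k-1}\big|Ep_k(\tilde w)-Ep_k(v)\big|=O\big(a^{k/2-1-s+(k+1)\delta}\big).\tag{16}$$

By the choice of $\delta$, this tends to zero for $2\le k\le2r$.

*(c) Counting the weights.* The polynomial $\phi=1-\ell_r^2$ has degree $2r$, vanishes at zero, and is at most 1. Hence, for every weight vector,

$$J\ge\sum_j\phi(aw_j).$$

Expand $\phi$ about 0 in Case I and about 1 in Case II. The constant and linear terms contribute equally for $\tilde w$ and $v$. By (16), (9) and Lemma 1(i),

$$\lim a^{-1}E\sum_j\phi(a\tilde w_j)=\lim a^{-1}E\sum_j\phi(av_j)=\int\phi\,d\nu=c_r.$$

Since $EJ\ge\Pr(\mathcal G)E[J\mid\mathcal G]$ and $\Pr(\mathcal G)\to1$, the result follows. □

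**Proof of Corollary 1.** The problems $\Theta_n=P_nf$ are regular, so Proposition 1 gives the upper bound. It remains to show that they form a rich family. For a mean, (13) holds for every weight vector, and this gives (B2).

For (B1), choose a bounded continuous $f_0$ with at least $K$ distinct values on the support of $\pi_0$. Put $f_t=f_0+\sum_{i=0}^{K-1}t_if_0^i$. At $t=0$, the Jacobian of $t\mapsto(\pi_0f_t^j)_{1\le j\le K}$ has entries $j\,\pi_0f_0^{i+j-1}$. Apart from the factors $j$, it is a positive definite Gram matrix.

The moment vectors thus fill an open set. So do the cumulant vectors, since moments and cumulants are related by a polynomial map with polynomial inverse. □

**Proof of Proposition 3.** *(a) Regularity.* Put

$$A(z)=\lambda\,\frac{B(z)-B(1)}{z-1}=\sum_{k\ge0}A_kz^k,\qquad A_k=\lambda P(S>k).$$

Then $\rho=A(1)$, $G(z)=(1-z)(1-A(z))$, and

$$\sum_{M\ge0}Q_Mz^M=\frac{\rho-A(z)}{(1-z)(1-A(z))},\qquad\theta_M=\frac{(1-\rho)\,\bar z^{-(M+1)}}{(\bar z-1)A'(\bar z)}.\tag{17}$$

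At an admissible pair, $A$ is entire with nonnegative coefficients, $A_1>0$ and $A(1)<1$. Hence $1-A$ has a simple zero $\bar z_0>1$ and no other zero in $|z|\le\bar z_0$. Choose $R>R_1>\bar z_0$ so that it has no other zero in $|z|\le R_1$.

Let $f(k)=R^ke_k$, where $(e_k)$ is the standard basis of the space of square-summable sequences. For $h$ in the complexification of this space, set $B(z)=\sum_k\langle h,e_k\rangle(z/R)^k$. If $h=Pf$, this is the p.g.f. of $P$.

By Rouché's theorem, for $(\lambda,h)$ in a small complex ball about $(\lambda_0,P_0f)$, the function $1-A$ has exactly one zero $\bar z$ in $|z|\le R_1$. This zero depends analytically on $(\lambda,h)$, and $|1-A|\ge c$ on $|z|=R_1$. So (17) defines analytic extensions of $Q_M$ and $\theta_M$. The residue theorem gives, uniformly on the ball,

$$Q_M=\theta_M+O(R_1^{-M}).\tag{18}$$

Condition (A1) holds almost surely by the strong law and (P1). In Case I take $\xi_n=\lambda$. Its Beta posterior satisfies (A2) almost surely. In Case II take $\xi_n=(\lambda,V,VP'f)$ and evaluate the functionals at $(\lambda,(1-V)h+VP'f)$. The two extra components have $q$th moments $O(n^{-q})$, so (A2) holds and the influence functions are unchanged.

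It remains to check nondegeneracy. Let $u_j$ be the coefficients of $1/(1-A)$. They are positive and nondecreasing in every $A_k$. By (17),

$$Q_M=\sum_{j\le M}u_j\sum_{k>M-j}A_k.$$

The influence function of $Q_M$ therefore satisfies

$$\psi(k+1)-\psi(k)=\lambda_0\,\partial Q_M/\partial A_k\ge\lambda_0u_M>0,\qquad k\ge1.\tag{19}$$

For $\theta_M$, differentiate (1) along $(1-t)P_0+t\delta_k$ at $t=0$. With all quantities evaluated at the true pair, the root has derivative $\dot z=-\lambda\{\bar z^k-B(\bar z)\}/G'(\bar z)$, and

$$\frac{\psi(k)}{\theta_M}=-\frac{\lambda(k-\mu)}{1-\rho}-\frac{\lambda\{k\bar z^{k-1}-B'(\bar z)+B''(\bar z)\dot z\}}{G'(\bar z)}-(M+1)\frac{\dot z}{\bar z}.\tag{20}$$

This is a combination of $1,k,\bar z^k,k\bar z^k$ whose last coefficient is nonzero. By Rolle's theorem it has at most three real zeros. Since $P_0$ has at least four support points, both problems are regular for each fixed $M$.

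*(b) Statement* (i). Suppose that $M_n\to\infty$. By (17) and (18), the functions $Q_{M_n}^{1/(M_n+1)}$ and $\theta_{M_n}^{1/(M_n+1)}$ have analytic branches that converge to $1/\bar z$ uniformly on a fixed complex ball. By Cauchy's estimates their derivatives converge on a smaller ball.

The limiting influence function is a nonzero multiple of $\bar z_0^k-B(\bar z_0)$. These problems are therefore regular, and Proposition 1 applies. Taking a positive power does not change total variation distances.

If (i) failed for a data sequence satisfying (A1) and (A2), it would fail along a subsequence on which $M_n$ is constant or tends to infinity. Both possibilities have been excluded.

*(c) Statement* (ii). By mixing $P_0$ with a small multiple of a shifted Poisson law, we may assume that its support is infinite. Define a finite-dimensional space $\mathcal V$ of functions of $k$ as follows.

- For $Q_M$, it is spanned by $1$, $k$ and the indicators of $1,\dots,M$.
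- For $\theta_M$, it is spanned by $1,k,\bar z_0^k,k\bar z_0^k,k^2\bar z_0^k$.

A change in $P_0$ that preserves the integrals of all members of $\mathcal V$ preserves $\rho$ and $\psi$. For $\theta_M$ this follows from (20). For $Q_M$ it holds because, by (17), $Q_M$ is a function of $\lambda$ and these integrals.

By (19) and (20), every nontrivial combination of $\psi^2,\dots,\psi^K$ grows faster than all members of $\mathcal V$. It cannot agree with one of them on the support of $P_0$.

Consider the finitely supported signed measures $\zeta$ on that support which annihilate $\mathcal V$. By linear duality, the map $\zeta\mapsto(\zeta\psi^2,\dots,\zeta\psi^K)$ is onto $\mathbb R^{K-1}$. Restrict it to a subspace on which it is bijective. For small $\zeta$ in this subspace, the laws $P_0+\zeta$ are admissible and lie in the given neighbourhood. Their vectors $(\kappa_2,\dots,\kappa_K)$ fill an open set.

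For each such law, select a data sequence for which both regularity and the assumed error bound hold. As $K$ varies, we obtain a family satisfying (B1).

To check (B2), note first that both functionals are smaller than 1 at the true pair. For $Q_M$ this is clear. For $\theta_M$, the convex function $G'$ has integral zero over $[1,\bar z]$, so $G'(\bar z)\ge-G'(1)=1-\rho$.

Given $t>0$, choose a support point $k$ with $\lambda_0tk>2$. If $w_j\ge t$, the event $Y_j=k$ has probability tending to $P_0(\{k\})>0$. On this event the simulated queue is unstable with probability tending to one, and then both functionals equal 1. This proves (B2), and Proposition 2 applies. □

**Proof of Proposition 4.** We use the notation of the proof of Proposition 2, where $\delta$ may be arbitrarily small. If $\Pr(\mathcal G^c)$ is negligible, then (16) with $k=2$ gives

$$Ep_2(w)-\frac1{a+1}=O(a^{-1-s+3\delta}).\tag{21}$$

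For the proper Bayesian bootstrap, Proposition 2 gives $m\ge a/2$ for large $n$. Hence, for every positive integer $q$,

$$Ep_2(w)^q\le Ep_{q+1}(w)=\prod_{j=1}^q\frac{j+a/m}{j+a}=O(a^{-q}),$$

so $\Pr(\mathcal G^c)$ is negligible. The left side of (21) is $a/\{m(a+1)\}$. This proves (i).

For the Muliere–Tardella scheme, the negative logarithms of the successive stick remainders form a Poisson process of rate $a$. The final remainder is therefore $\varepsilon e^{-X/a}$, with $X$ standard exponential.

Applying (12) with $\gamma/2$ in place of $\gamma$ shows that $\varepsilon^2\le2a^{-1+\gamma/2}$ for large $n$. Under the natural coupling, $p_2(w)\le p_2(v)+\varepsilon^2$. So $\Pr(\mathcal G^c)$ is negligible by (10).

The exact process divides the final remainder according to an independent copy of $v$. The left side of (21) thus equals

$$\varepsilon^2\,\frac a{a+2}\cdot\frac a{a+1}.$$

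Hence $\log(1/\varepsilon)\ge\frac12(1+s-3\delta)\log a-C$, which proves (ii). □
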